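# Additivity and synergy of parallel inhibitory loops in the corticothalamic-basal ganglia system

Claude

*Autonomous unpublished manuscript*

## Abstract

In the corticothalamic-basal ganglia (CTBG) neural field model, epileptic and parkinsonian rhythms arise in parallel inhibitory loops through the thalamic relay nuclei. We ask whether such loops can act synergistically. Synergy means that a steady state is linearly unstable although the loop gains, each expressed as a fraction of the threshold of that loop alone, sum to less than one. Each loop is taken to be a delay in series with a stable all-pole filter of any order whose response falls monotonically with frequency.

We prove that synergy is impossible, for any number of loops, if the loops of lower natural frequency are more heavily filtered, in a sense made precise below. For two loops in a frequency band accessible to both, we give a necessary and sufficient condition in terms of a single function of each filter. Two filters are free of synergy at all delays if and only if they are identical. Without an ordering, arbitrarily small fractions of threshold can produce instability.

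We then treat the spatially uniform modes of the five-population CTBG model, with its nominal rate constants, ordered loop delays, and an explicit range of intracortical gains. Its four inhibitory loops and its excitatory corticothalamic loop are shown to be free of synergy, without a low-frequency approximation. In the isolated thalamus–basal ganglia circuit, with nominal rates and no intrathalamic delay, synergy first appears when the delay through the basal ganglia passes a threshold of about 6.0 ms.

## 1. Introduction

Müller et al. (2017) extended the corticothalamic model of Robinson et al. (2002) by representing the basal ganglia (BG) as one population, wired in parallel with the thalamic reticular nucleus (TRN). Four inhibitory loops then pass through the relay nuclei. The two through the TRN generate spindles near 14 Hz and absence seizure activity near 3 Hz. The two through the BG generate parkinsonian activity near 20 Hz and 4 Hz.

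When the BG and TRN have identical parameters, their gains add and the stability zone of the earlier model carries over. In the realistic case their delays and synaptic rates differ. Müller et al. analyzed this case through isolated loops and numerical calculations, and drew conclusions about comorbidity.

This raises a question about how the loops combine. Suppose that an epileptic loop is at 40% of its own instability threshold and a parkinsonian loop is at 50% of its own. Can the two together be unstable? We call such an effect synergy, borrowing the definition from the study of drug combinations (Loewe, 1953).

Related results exist for loops of low order. Krisztin (1990) proved that $\dot x=-\sum_j b_jx(t-\tau_j)$, with $b_j>0$, is stable when $\sum_j b_j\tau_j<\pi/2$. This excludes synergy between delayed integrators. Bernard and Crauste (2015) compared a distribution of delays with its mean in first-order equations, and Kiss and Krauskopf (2011) treated symmetric distributions in a class of second-order equations. In those works all loops share one filter.

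The closest work is in congestion control, where stability is deduced from the convex hull of a family of Nyquist curves (Vinnicombe, 2002; Lestas and Vinnicombe, 2006). Tian and Yang (2004) and Tian (2005, 2012) scaled each curve by its gain margin. They used curvature and slope properties to obtain criteria of the present type for families of first- and second-order filters. We take the convex hull method from this literature. The CTBG loops, however, have unequal filters of orders four and eight, some with complex poles.

Our aim is to determine when synergy occurs between unequal filters of arbitrary order. The main step is to show that the geometric properties needed by the convex hull method hold for every stable all-pole filter with a monotone response. To our knowledge, the resulting criterion in arbitrary order, its converse, and its application to the CTBG model are new.

In Sec. 2 we write the dispersion relation as a sum over loops and define the slope of a filter. In Sec. 3 we prove the basic inequality for one loop, which settles the case of symmetric filters. In Sec. 4 we treat unequal filters and then the five-population model. Section 5 collects the results and their limitations.

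## 2. Neural field theory

### 2.1. Dispersion relation

The populations are the excitatory ($E$) and inhibitory ($I$) cortical neurons, the relay nuclei ($S$), the TRN ($R$), and the BG ($B$). We consider spatially uniform perturbations of a steady state, proportional to $e^{st}$. The synaptodendritic responses are $1/P_B$ for the BG and $1/P$ for the other populations, where

$$P=(1+s/\alpha)(1+s/\beta),\qquad P_B=(1+s/\alpha_B)(1+s/\beta_B).$$

The dispersion relation of Müller et al. (2017) is

$$\big[(1+s/\gamma)^2(1-J_{EI})-J_{EE}\big](1-J_{SRS}-J_{SBS})=J_{ESE}+J_{ESRE}+J_{ESBE}. \tag{1}$$

Each $J$ is the product of a gain $G$, a delay factor $e^{-s\tau}$, and the responses of the receiving populations along the path. Intracortical connections have no delay. The gains $G_{EE}$ and $G_{ESE}$ are nonnegative and the others are nonpositive. The nominal rates, in $\mathrm{s}^{-1}$, are

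$$\alpha=45,\quad \beta=180,\quad \alpha_B=90,\quad \beta_B=360,\quad \gamma=116. \tag{2}$$

Put $G_0=1-G_{EE}-G_{EI}$, assumed positive, and

$$P_C=\big[(1+s/\gamma)^2(P-G_{EI})-G_{EE}\big]/G_0 .$$

Dividing Eq. (1) by its first factor, which equals $G_0P_C/P$, gives

$$1+\sum_{j=1}^4\frac{g_je^{-s\tau_j}}{p_j(s)}-\frac{g_0e^{-s\tau_0}}{p_0(s)}=0, \tag{3}$$

with the entries of Table 1.

**Table 1.** Loops of the CTBG model. The last two columns illustrate the nominal case with $G_{EE}=4$ and $G_{EI}=-4.75$. Rounded values are not used in the proofs.

| $j$ | Loop | $p_j$ | $g_j$ | Nominal $\tau_j$ | Onset frequency | $G$ at threshold |
|---|---|---|---|---|---|---|
| 1 | SBS | $PP_B$ | $-G_{SBS}$ | 0 | 20.3 Hz | $-27/4$ |
| 2 | SRS | $P^2$ | $-G_{SRS}$ | 0 | 14.3 Hz | $-25/4$ |
| 3 | ESBE | $P_CPP_B$ | $-G_{ESBE}/G_0$ | 45 ms | 3.7 Hz | $-3.7$ |
| 4 | ESRE | $P_CP^2$ | $-G_{ESRE}/G_0$ | 80 ms | 2.6 Hz | $-2.9$ |
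| 0 | ESE | $P_CP$ | $G_{ESE}/G_0$ | 80 ms | 0 | $7/4$ |

### 2.2. Isolated loops

A *filter* is a nonconstant real polynomial $p$ with $p(0)=1$, all zeros in $\operatorname{Re}s<0$, and $|p(i\omega)|$ increasing for $\omega\ge0$. Its response is $1/p$. Any product of *stages* $1+s/c$, with rates $c>0$, is a filter, but complex zeros are also allowed.

The continuous phase $\Theta(\omega)=\arg p(i\omega)$ increases from zero with positive derivative. Let $\Omega$ be the frequency at which $\Theta=\pi$, with $\Omega=\infty$ if $\deg p\le2$.

A *loop* is a pair $(p,\tau)$ with $\tau\ge0$, and with $\tau>0$ if $\deg p\le2$. Its phase lag is $\Phi=\Theta+\omega\tau$. Its *natural frequency* $\omega_*$ and *threshold* $g^*$ are defined by

$$\Phi(\omega_*)=\pi,\qquad g^*=|p(i\omega_*)|.$$

Both decrease with $\tau$. Every finite $\omega_*\in(0,\Omega]$ is produced by exactly one delay.

We call an equation *stable* if it has no root with $\operatorname{Re}s\ge0$. For $g\ge 0$, the equation $1+ge^{-s\tau}/p=0$ is stable exactly when $g<g^*$. Indeed, a root $i\omega$ with $\omega>0$ requires $g=|p(i\omega)|$ and $\Phi$ an odd multiple of $\pi$. Each such root moves to the right as $g$ increases, because $\operatorname{Re}(d\ln g/ds)=d\Phi/d\omega>0$.

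The *load* of a loop is $w=g/g^*$. With $N(s)=g^*e^{-s\tau}/p(s)$, a set of parallel inhibitory loops has the dispersion relation

$$\Delta(s)=1+\sum_{j=1}^n w_jN_j(s)=0,\qquad w_j\ge0. \tag{4}$$

The loops are *synergistic* if Eq. (4) has a root with $\operatorname{Re}s>0$ for some loads with $\sum_jw_j<1$. We write $\omega_j$ for the natural frequency of loop $j$.

### 2.3. Slope of a filter

From now on a dot denotes $\omega\,d/d\omega$. Define

$$m=\frac{d\ln|p(i\omega)|}{d\ln\omega},\qquad h=\Theta-\dot\Theta,\qquad D=\pi-h,\qquad \kappa=\frac mD .$$

On $(0,\Omega]$ we have $m\ge0$ and $D\ge\dot\Theta>0$. We call $\kappa$ the *slope* of the filter. It does not depend on the delay.

For a loop, write

$$N(i\omega)=-re^{-i\eta},\qquad r=\frac{g^*}{|p(i\omega)|},\qquad \eta=\Phi-\pi .$$

Then

$$\dot r=-mr,\qquad \dot\eta=D+\eta. \tag{5}$$

Thus $\kappa(\omega_*)$ is the logarithmic attenuation per radian of extra lag at the natural frequency.

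Both $m$ and $h$ add over the factors of $p$. A stage of rate $c$ contributes

$$m_{[c]}=\frac{\omega^2}{c^2+\omega^2},\qquad h_{[c]}=\arctan\frac\omega c-\frac{c\omega}{c^2+\omega^2}=\int_0^{\omega/c}\frac{2t^2\,dt}{(1+t^2)^2}. \tag{6}$$

We say that a filter $q$ *dominates* $p$ up to $\bar\omega$ if $m_q\ge m_p$ and $h_q\ge h_p$ on $(0,\bar\omega]$. This is our meaning of heavier filtering. By Eq. (6), adding stages or lowering their rates gives domination at all frequencies.

### 2.4. Stability analysis

For real $K$ put

$$U(\omega,K)=-\operatorname{Re}\big[(1+iK)N(i\omega)\big]=r(\cos\eta+K\sin\eta).$$

We use the convex hull test in the following form. Equation (4) is stable if for every $\omega\ge0$ there is a real $K$ with

$$\sum_jw_jU_j(\omega,K)<1. \tag{7}$$

To see this, multiply all loads by $t\in[0,1]$. Then $\operatorname{Re}[(1+iK)\Delta(i\omega)]>0$, so no root lies on the imaginary axis. The $N_j$ are analytic in $\operatorname{Re}s\ge0$ and tend to zero uniformly there as $|s|\to\infty$. The number of roots in that half-plane is therefore independent of $t$, and it is zero at $t=0$.

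The same quantity detects instability. Give loop $l$ the load $1-C\epsilon$ and loop $j$ the load $\epsilon$. At $\epsilon=0$ the point $s=i\omega_l$ is a simple root, with $dN_l/ds=D_l(1-i\kappa_l)/\omega_l$. Implicit differentiation gives

$$\operatorname{Re}\frac{ds}{d\epsilon}\bigg|_{\epsilon=0}=\frac{\omega_l}{D_l(1+\kappa_l^2)}\,\big[U_j(\omega_l,\kappa_l)-C\big], \tag{8}$$

where $D_l$ and $\kappa_l$ are evaluated at $\omega_l$.

## 3. Symmetric filters

In this section we bound $U$ for one loop. We begin with two inequalities of Hermite–Biehler type. The first is a form of the phase growth inequality for stable polynomials (Rantzer, 1992). The second is akin to the convexity of their frequency responses (Hamann and Barmish, 1993; Henrion, 2008).

For a loop $(p,\tau)$ write

$$f=p(i\omega)e^{i\omega\tau}=X(u)+i\omega Y(u),\qquad u=\omega^2,$$

with $X$ and $Y$ real. In this section primes denote $d/du$.

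**Lemma 1.** *For $u>0$,*

$$W=XY'-X'Y>0,\qquad W_1=X'Y''-X''Y'\ge0 .$$

*Proof.* First let $q(s)=X(-s^2)+sY(-s^2)$ be any real polynomial of degree at least three with all zeros in $\operatorname{Re}s<0$. For $\operatorname{Re}s>0$ we have $|q(s)|>|q(-\bar s)|=|q(-s)|$, so $\operatorname{Re}(X\,\overline{sY})>0$.

Suppose that $H=X+iY$ vanishes at $u=-s^2$ with $\operatorname{Re}s>0$. Substituting $X=-iY$ gives $\operatorname{Im}s<0$, and hence $\operatorname{Im}u>0$. The remaining values of $u$ form the ray $[0,\infty)$, where a zero of $H$ would give a zero of $q$ on the imaginary axis. Thus all zeros $u_l$ of the nonconstant polynomial $H$ lie in the upper half-plane. For real $u$,

$$W=\operatorname{Im}(\bar HH')=|H|^2\sum_l\frac{\operatorname{Im}u_l}{|u-u_l|^2}>0.$$

By the Gauss–Lucas theorem any zeros of $H'$ also lie in the upper half-plane, and the same formula gives $W_1\ge0$. This covers $\tau=0$.

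For $\tau>0$, apply the result to $q=p(s)(1+s\tau/M)^M$ and let $M\to\infty$. This gives $W\ge0$ and $W_1\ge0$. Direct differentiation shows that

$$2\omega^3W=|f|^2\big(\dot\Phi-\sin\Phi\cos\Phi\big). \tag{9}$$

At fixed $\omega$ the last factor is $\dot\Theta+\omega\tau-\frac12\sin(2\Theta+2\omega\tau)$. It is strictly increasing in $\tau$ and nonnegative for every $\tau>0$, so it is positive. ∎

**Lemma 2.** *Every filter satisfies $\dot\kappa\le D+(m-1)\kappa$ on $(0,\Omega]$.*

*Proof.* Fix $\omega$, and choose the delay that makes it the natural frequency. Put $v=\omega Y=\operatorname{Im}f$. At this frequency $v=0$, and Eq. (5) gives $\dot\Phi=D$ and $\ddot\Phi=\dot D+D$. From $\dot f=(m+i\dot\Phi)f$ we obtain

$$\dot X=mf,\quad \dot v=Df,\quad \ddot X=(m^2-D^2+\dot m)f,\quad \ddot v=(2mD+\dot D+D)f .$$

Therefore

$$8\omega^7W_1=\dot X\ddot v-\ddot X\dot v-2\dot X\dot v=f^2D^2\big[D+(m-1)\kappa-\dot\kappa\big],$$

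which is nonnegative by Lemma 1. ∎

The next lemma is the basic inequality of the paper.

**Lemma 3.** *Let $0<\omega\le\Omega$. A loop satisfies $U(\omega,K)\le1$ in each of the following cases:*

*(a) $\omega\le\omega_*$ and $K\ge\kappa(\omega)$;*

*(b) $\omega\ge\omega_*$ and $0\le K\le\kappa(\omega)$.*

*Proof of (a).* At $\omega_*$ we have $U=1$. Otherwise put $\xi=-\eta\in(0,\pi)$. Since $U=r(\cos\xi-K\sin\xi)$ decreases with $K$, we may take $K=\kappa$.

Consider $V=-Y'/W$. Its derivative is $V'=YW_1/W^2$. This is nonnegative below $\omega_*$, where $Y>0$. At $\omega_*$ we have $Y=0$ and $V=-1/X=1/g^*$. Hence $g^*V\le1$ below $\omega_*$.

Now $2\omega^3Y'=|f|\,[(m-1)\sin\xi-(D-\xi)\cos\xi]$. Combining this with Eq. (9) gives

$$g^*V=r(\cos\xi-\tilde\kappa\sin\xi),\qquad \tilde\kappa=\frac{m-\sin^2\xi}{D-\xi+\sin\xi\cos\xi},$$

where the denominator is positive because $W>0$.

If $\cos\xi\le\kappa\sin\xi$, then $U\le0$. Otherwise $0\le\kappa<\cot\xi$, so $\xi<\pi/2$ and

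$$\kappa(\xi-\sin\xi\cos\xi)\le\xi\cot\xi-\cos^2\xi\le\sin^2\xi .$$

Since $m=\kappa D$, this says that $\tilde\kappa\le\kappa$. Thus $U\le g^*V\le1$.

*Proof of (b).* Here $r\le1$, so the claim holds at $K=0$. As $U$ is affine in $K$, it remains to treat $K=\kappa$. By Eq. (5) and $m=\kappa D$,

$$\frac1r\frac{dU(\omega,\kappa(\omega))}{d\ln\omega}=-\big[D+(m-1)\kappa-\dot\kappa\big]\sin\eta-\eta\sin\eta-\kappa(\sin\eta-\eta\cos\eta).$$

For $0\le\eta\le\pi$ all three terms are nonpositive, the first by Lemma 2. Since $U=1$ at $\omega_*$, the claim follows whenever $\eta\le\pi$.

If $\eta>\pi$, keep $\omega$ fixed and shorten the delay until $\eta=\arctan\kappa$. The new delay is admissible because $\Theta(\omega)\le\pi$, with strict inequality if $\deg p\le 2$. The threshold rises, so $r$ is replaced by some $\tilde r\ge r$. The case already proved gives $\tilde r\sqrt{1+\kappa^2}\le1$. The original loop therefore has $U\le r\sqrt{1+\kappa^2}\le1$. ∎

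If all loops have the same filter, we can take $K=\kappa(\omega)$ on $(0,\Omega]$ and $K=0$ elsewhere. Every $U_j$ is then at most one, so Eq. (7) excludes synergy for all delays.

## 4. General CTBG system

We now allow the filters to differ. Sections 4.1–4.3 concern general loops, and Secs. 4.4 and 4.5 use the nominal CTBG rates.

### 4.1. Ordered loops

A heavily filtered loop may have to be examined above its own frequency $\Omega$, where Lemma 3 does not apply. The following comparison covers that case.

**Lemma 4.** *Let the loop $(q,\tau)$ have natural frequency below $\omega$. If $q$ dominates a filter $p$ up to $\omega$, and $\omega\le\Omega_p$, then this loop satisfies $U(\omega,\kappa_p(\omega))\le1$.*

*Proof.* Give $p$ the delay for which $\Phi_p(\omega)=\Phi_q(\omega)$. This delay is positive because $\Theta_p(\omega)\le\pi<\Phi_q(\omega)$. For $0<\nu\le\omega$,

$$\frac d{d\nu}\,\frac{\Phi_q-\Phi_p}{\nu}=\frac{h_p-h_q}{\nu^2}\le0 .$$

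Hence $\Phi_q\ge\Phi_p$ on $(0,\omega]$, and the natural frequencies satisfy $\omega_q\le\omega_p<\omega$. It follows that

$$\ln r_q=-\int_{\omega_q}^\omega m_q\frac{d\nu}\nu\le-\int_{\omega_p}^\omega m_p\frac{d\nu}\nu=\ln r_p .$$

The two loops have the same $\eta$ at $\omega$, so $U_q\le\max(U_p,0)$. Lemma 3(b) completes the proof. ∎

Number the loops so that $\omega_1\ge\dots\ge\omega_n$. We call them *ordered* if each pair $l<j$ satisfies at least one of the following conditions:

(A) $\omega_l\le\Omega_j$, and $\kappa_l\le\kappa_j$ on $[\omega_j,\omega_l]$;

(B) $p_j$ dominates $p_l$ up to $\omega_l$.

Put $K(\omega)=\max\{\kappa_l(\omega):\omega_l\ge\omega\}$ for $0<\omega\le\omega_1$, and $K(\omega)=0$ otherwise.

**Theorem 1.** *For ordered loops with total load $w=\sum_jw_j<1$, Eq. (4) is stable, and*

$$|\Delta(i\omega)|\ge\frac{1-w}{\sqrt{1+K(\omega)^2}}\qquad(\omega\ge0). \tag{10}$$

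*The conclusions persist if an excitatory term $-w_0e^{-s\tau_0}/p_0(s)$ is added to $\Delta$ and $w_0\ge0$ is included in $w$. Here $\tau_0\ge0$, and $p_0$ is any nonconstant real polynomial with zeros in $\operatorname{Re}s<0$ and $|p_0(i\omega)|^2\ge1+K(\omega)^2$.*

*Proof.* We show that $U_j(\omega,K(\omega))\le1$ for every $j$. At $\omega=0$ all $U_j$ are negative. Above $\omega_1$ all $r_j$ are below one and $K=0$.

Now let $0<\omega\le\omega_1$. If $\omega_j\ge\omega$, then $K\ge\kappa_j$ and Lemma 3(a) applies. If $\omega_j<\omega$, then $K=\kappa_l(\omega)$ for some $l<j$ with $\omega_l\ge\omega$. In case (A) we apply Lemma 3(b), and in case (B) we apply Lemma 4.

The excitatory term has $U_0\le\sqrt{1+K^2}/|p_0|\le1$. Thus $\operatorname{Re}[(1+iK)\Delta]\ge1-w$, which gives both Eq. (7) and Eq. (10). ∎

Each loop alone loses stability at load one. No sufficient condition of the form $\sum_jc_jg_j<1$ can therefore cover a larger set of gains.

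The theorem also controls the damping of resonances when gain is repartitioned between loops.

**Corollary.** *Let each filter be a product of stages. Suppose that each loop is obtained from the preceding one by any combination of lowering rates, adding stages, and lengthening the delay. Let $\sigma>-c_{\min}$, where $c_{\min}$ is the smallest rate. If each isolated loop with gain $g_j\ge0$ has all its roots in $\operatorname{Re}s<\sigma$, then so does every mixture with gains $t_jg_j$, where $t_j\ge0$ and $\sum_jt_j=1$.*

*Proof.* Replace $s$ by $s+\sigma$. Each rate $c$ becomes $c+\sigma>0$, and each gain is multiplied by a positive constant. The phase lags still increase along the sequence, and (B) holds. Each shifted loop is stable and so has load below one. The mixture has total load below one, and Theorem 1 applies. ∎

### 4.2. Onset of synergy

We next show that the comparison of slopes is also necessary. Fix two filters and vary the natural frequencies by varying the delays. Put $\bar\Omega=\min(\Omega_1,\Omega_2)$. In this subsection the numbering of the loops implies no order of frequencies.

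**Theorem 2.**

*(a) Suppose that $\kappa_1(\bar\omega)<\kappa_2(\bar\omega)$ at some $\bar\omega\in(0,\bar\Omega]$. For $\omega_1,\omega_2\in(0,\bar\Omega]$ sufficiently close to $\bar\omega$, the loops are synergistic if and only if $\omega_1<\omega_2$.*

*(b) Let $\mathcal I\subset(0,\bar\Omega]$ be an interval of positive length. The loops are free of synergy for all natural frequencies $\omega_2\le\omega_1$ in $\mathcal I$ if and only if $\kappa_1\le\kappa_2$ on $\mathcal I$.*

*(c) The loops are free of synergy for all delays if and only if $p_1=p_2$.*

*Proof.* (a) If $\omega_1\ge\omega_2$, condition (A) holds and Theorem 1 applies. Otherwise put $\delta=\ln(\omega_2/\omega_1)>0$. By Eq. (5), loop 1 has $r_1=1-m_1\delta+O(\delta^2)$ and $\eta_1=D_1\delta+O(\delta^2)$ at $\omega_2$. The errors are uniform near $\bar\omega$, because $r_1$ and $\eta_1$ are smooth functions of $(\omega_1,\omega_2)$. Hence

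$$U_1(\omega_2,\kappa_2)=1+D_1(\kappa_2-\kappa_1)\delta+O(\delta^2)>1 .$$

Equation (8) with $C=1$ gives a root in $\operatorname{Re}s>0$ at total load one. This root stays there when the loads are lowered slightly.

(b) Sufficiency is Theorem 1. If $\kappa_1>\kappa_2$ somewhere in $\mathcal I$, this also holds at an interior point. Part (a), with the labels exchanged, then gives synergy.

(c) Sufficiency was shown in Sec. 3. Conversely, absence of synergy forces $\kappa_1=\kappa_2$ on $(0,\bar\Omega]$ by (a). Thus $m_1(\pi-h_2)=m_2(\pi-h_1)$. These functions are analytic on the real line, with $m_j$ even and $h_j$ odd. Taking even parts gives $m_1=m_2$, and so $p_1(s)p_1(-s)=p_2(s)p_2(-s)$. Comparing the zeros in $\operatorname{Re}s<0$ gives $p_1=p_2$. ∎

### 4.3. Size of synergy

Without an ordering, the load of a lower-frequency loop can count for more than its face value. The slope gives the exact worst-case factor.

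**Theorem 3.**

*(a) Let loop 1 have a filter that is a product of stages, and put $\Lambda=[1+\kappa_1(\omega_1)^2]^{1/2}$. For every loop 2 with $\omega_2\le\omega_1$, the pair is stable when $w_1+\Lambda w_2<1$. No smaller constant has this property.*

*(b) For every $\epsilon>0$ there are synaptic rates and delays for which the SBS and SRS loops together have a growing mode at total load below $\epsilon$.*

*Proof.* (a) Use the function $K(\omega)$ of Sec. 4.1. The proof of Theorem 1 gives $U_1\le1$ everywhere, and $U_2\le1$ outside $(\omega_2,\omega_1]$, without any ordering. By Eq. (6), $\kappa_1$ is increasing. On $(\omega_2,\omega_1]$ we therefore have $U_2\le r_2\sqrt{1+\kappa_1^2}\le\Lambda$. Equation (7) gives stability.

For sharpness, take $p_2=1+\delta s$ and $\tau_2=[\pi+\arctan\kappa_1(\omega_1)]/\omega_1$. Then $\omega_2<\omega_1$, and $U_2(\omega_1,\kappa_1)\to\Lambda$ as $\delta\to0$. Given $C<\Lambda$, Eq. (8) yields a growing mode on the line $w_1+Cw_2=1$ for small $\delta$, and hence also slightly below that line.

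(b) In dimensionless time take $P=(1+\delta s)^2$, $P_B=(1+s)^2$, and $\tau_1=0$. Then $\omega_1=\delta^{-1/2}$ and $g_1^*>1/\delta$, while $g_2^*>1$ for every delay. Fix $\omega>0$ with $2(1+\omega^2)^{-1/2}<\epsilon$, and set

$$g_1=1+\omega^2,\qquad s_0=\delta+i\omega,\qquad z=-p_2(s_0)\big[1+g_1/p_1(s_0)\big].$$

As $\delta\to0$, $z\to-2/(1+i\omega)$. Choose $\tau_2\in[0,2\pi/\omega)$ so that $g_2=ze^{s_0\tau_2}$ is real and positive. Then $\Delta(s_0)=0$. The total load is at most $\delta g_1+g_2$, which tends to $2(1+\omega^2)^{-1/2}<\epsilon$. ∎

### 4.4. Sigma resonance

The sigma resonance is described by Eq. (3) with only loops 1 and 2 present. We use the rates (2).

Two stages with rates $c$ and $\tilde c$ have total phase $\pi/2$ at $\omega=\sqrt{c\tilde c}$, where their modulus is $(c+\tilde c)/\sqrt{c\tilde c}$. Since $45\cdot360=90\cdot180$, this gives $\Omega_1=90\sqrt2$ and $\Omega_2=90$. At zero delay the thresholds are $g_1^*=27/4$ and $g_2^*=25/4$.

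**Proposition.** *Take the rates (2) and $\tau_{SRS}=0$, and put*

$$\tau_c=\frac{\arctan(3/5)}{90}\ \mathrm{s}\approx6.0\ \mathrm{ms}.$$

*The SBS and SRS loops are free of synergy for $0\le\tau_{SBS}\le\tau_c$. They are synergistic for all $\tau_{SBS}>\tau_c$ sufficiently close to $\tau_c$.*

*Proof.* We have $P(90i)=5i/2$ and $P_B(90i)=(3+5i)/4$. Hence $\omega_1\ge\omega_2=90$ exactly when $\tau_{SBS}\le\tau_c$. Since $P^2$ dominates $PP_B$, Theorem 1 gives the first statement. The domination is strict, so $\kappa_1(90)<\kappa_2(90)$, and Theorem 2(a) gives the second. ∎

The undelayed SRS loop has $m=2$ and $D=8/5$ at its natural frequency. By Theorem 3(a), the load of a lower-frequency partner therefore counts at most $\sqrt{41}/4\approx1.60$ times its face value, whatever the kinetics of that partner.

### 4.5. Five-population system

We now return to Eq. (1) and keep the full frequency dependence of the intracortical loops. We assume

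$$|G_{EI}|\le50,\qquad \tfrac38|G_{EI}|\le G_{EE}<1+|G_{EI}|. \tag{11}$$

The nominal cortical parameters of Müller et al. (2017) give $G_{EE}/|G_{EI}|=16/19$. The maximum slope of their firing rate function gives $|G_{EI}|\le1.9\cdot300/(4\cdot3.3)<44$. Thus Eq. (11) holds at every steady state with those cortical parameters.

**Theorem 4.** *Assume the rates (2), condition (11), and*

$$0\le\tau_{SBS}\le\tau_{SRS}\le\tau_{ESBE}\le\tau_{ESRE},$$

*with any $\tau_{ESE}\ge0$. Then $p_1,\dots,p_4$ are filters, and Eq. (1) is stable whenever*

$$\frac{|G_{SBS}|}{g_1^*}+\frac{|G_{SRS}|}{g_2^*}+\frac{|G_{ESBE}|}{G_0\,g_3^*}+\frac{|G_{ESRE}|}{G_0\,g_4^*}+\frac{G_{ESE}}{G_0}<1 . \tag{12}$$

*None of the five denominators can be increased.*

*Proof.* We factor $P_C$ and verify the hypotheses of Theorem 1.

*(i) Cortical zeros.* The polynomial $P_C$ is a positive multiple of

$$Z(s)=(s+116)^2T(s)-8100\cdot116^2G_{EE},\qquad T(s)=(s+45)(s+180)+8100|G_{EI}|.$$

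We have $Z(0)>0$. We also have $Z(-45)\le0$, because $(71/116)^2<3/8$. So $Z$ has a zero $-\lambda$ with $0<\lambda\le45$, and $T(-\lambda)\ge0$.

Compare two further points with $-\lambda$. At $s=\lambda-225$, the factor $T$ is unchanged and $(s+116)^2$ is smaller, so $Z\le0$. At $s=\lambda-232$, the factor $(s+116)^2$ is unchanged and $T$ is larger, so $Z>0$. Hence there is a second zero $-\mu$ with $225\le\lambda+\mu\le232$, and

$$P_C=(1+s/\lambda)(1+s/\mu)F,\qquad F=(s^2+2as+d)/d .$$

Comparing the coefficients of $s^3$ and $s^2$ in $Z$ gives

$$2a=457-\lambda-\mu,\qquad d=116^2+52200+8100(1+|G_{EI}|)-2a(\lambda+\mu)-\lambda\mu .$$

Thus $225\le2a\le232$. Also $52200\le2a(\lambda+\mu)<52213$ and $0<\lambda\mu\le45\cdot187$, so $13000<d<654^2$. All zeros of $P_C$ therefore lie in $\operatorname{Re}s<0$, and Eqs. (1) and (3) have the same roots in $\operatorname{Re}s\ge0$.

*(ii) The quadratic factor.* We claim that

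$$m_F\ge-\min\Big\{\frac\omega{225},\Big(\frac\omega{225}\Big)^2\Big\},\qquad h_F\ge-\frac13\Big(\frac{2\omega}{225}\Big)^3,\qquad m_F\le\frac\omega\lambda\dot\Theta_F, \tag{13}$$

and that $m_F\ge0$ for $\omega\ge654$.

If $F$ has real zeros, it consists of two stages with rates at least $d/(2a)>\lambda$. The claims then follow from Eq. (6) and the identity $m=(\omega/c)\dot\Theta$ for a stage of rate $c$.

Otherwise the zeros are $-a\pm ib$, with $0<b<654$. Put $y(t)=t/(a^2+t^2)$ and $z(t)=a/(a^2+t^2)$. Then

$$m_F=\omega\,[y(b+\omega)-y(b-\omega)],\qquad \frac{d\Theta_F}{d\omega}=z(b+\omega)+z(b-\omega).$$

The lower bounds on $m_F$ follow from the sign of $y$ and the inequalities $|y|\le1/(2a)$ and $dy/dt\ge-1/(8a^2)$. Since $d^2z/dt^2\le1/(2a^3)$,

$$\frac{dh_F}{d\omega}=-\omega\frac{d^2\Theta_F}{d\omega^2}\ge-\frac{\omega^2}{a^3},$$

and integration gives the bound on $h_F$. Finally,

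$$\frac{m_F}{\dot\Theta_F}=\frac\omega a\,\frac{\omega^2+a^2-b^2}{\omega^2+a^2+b^2}\le\frac\omega\lambda .$$

*(iii) Monotone responses.* Since $\lambda\le45$,

$$m_3\ge2m_{[45]}+m_{[90]}+m_{[180]}+m_F .$$

For $\omega\le225$ the first term exceeds $(\omega/225)^2$. For $225\le\omega\le654$ the first three terms sum to more than $3$, which exceeds $\omega/225$. For larger $\omega$ we have $m_F\ge0$. Hence $m_3\ge0$ everywhere. Also $m_4\ge m_3$, so $p_3$ and $p_4$ are filters.

*(iv) Ordering.* Every factor has positive phase, and the stages $\lambda$ and $90$ of $p_3$ together lag at least as much as $P$. Hence $\Theta_1\le\Theta_2\le\Theta_3\le\Theta_4$. The order of the delays then gives $\omega_1\ge\omega_2\ge\omega_3\ge\omega_4$, with $\omega_1\le90\sqrt2$ and $\omega_2\le90$.

At all frequencies $p_2$ dominates $p_1$, and $p_4$ dominates $p_3$. To obtain (B) for all pairs it remains to compare $p_3$ with $p_1$ and with $p_2$. By Eq. (6), the ratios $m_{[c]}/\omega^2$ and $h_{[c]}/\omega^3$ decrease with $\omega$, starting from $1/c^2$ and $2/(3c^3)$. Comparisons with the quadratic and cubic bounds in Eq. (13) thus need checking only at the upper frequency.

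For $p_3$ to dominate $p_1$ up to $90\sqrt2$, it suffices that the stage $\lambda\le45$ compensates for $F$. At that frequency,

$$m_{[45]}=\tfrac89>\tfrac8{25},\qquad h_{[45]}=\arctan(2\sqrt2)-\tfrac{2\sqrt2}9>0.9>\tfrac13\big(\tfrac{4\sqrt2}5\big)^3 .$$

For $p_3$ to dominate $p_2$ up to $90$, cancel a common factor $P$ and match the stage $\lambda$ with the stage $45$. It then suffices that the stage $90$ compensates for both the stage $180$ and $F$. At $\omega=90$,

$$m_{[90]}=\tfrac12>\tfrac14+\tfrac4{25},\qquad h_{[90]}=\tfrac\pi4-\tfrac12>\tfrac1{12}+\tfrac13\big(\tfrac45\big)^3 .$$

The four loops are therefore ordered.

*(v) The excitatory loop.* Every stage has rate at least $\lambda$. With Eq. (13), this gives $\kappa_j\le m_j/\dot\Theta_j\le\omega/\lambda$ on $(0,\Omega_j]$, so $K\le\omega/\lambda$. Moreover,

$$\operatorname{Re}\big[F(i\omega)(1-i\omega/(2a))\big]=1 .$$

Since $45<2a$, it follows that $|F(i\omega)P(i\omega)|\ge1$. Hence $|p_0(i\omega)|^2\ge1+\omega^2/\lambda^2\ge1+K^2$.

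Theorem 1 now gives stability under Eq. (12). Each inhibitory loop alone has an imaginary root at load one, and the excitatory loop alone has the root $s=0$ at $G_{ESE}=G_0$. No denominator can therefore be increased. ∎

## 5. Discussion

We have studied how the instability thresholds of parallel inhibitory loops combine, when each loop consists of a delay and a stable all-pole filter with a monotone response. We found the following.

(i) Ordered loops are stable whenever their fractions of threshold sum to less than one. This holds for any number of loops and filters of any order, and Eq. (10) bounds the resonant amplification $1/|\Delta|$ below threshold.

(ii) For two loops in a band accessible to both, the order of their slopes is the exact criterion for freedom from synergy throughout that band, given the order of their frequencies. Any difference between the filters permits synergy at some delays.

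(iii) Without an ordering there is no universal safe fraction of threshold. For a given loop with real stages, the worst-case weight of a lower-frequency partner is exactly $(1+\kappa^2)^{1/2}$.

(iv) With the nominal rates, delays, and cortical parameters, the four inhibitory loops of the CTBG model are ordered. Equation (12) then gives a stable region of the asymmetric model that reaches the true boundary on all five gain axes.

(v) In the isolated sigma circuit with nominal rates and no intrathalamic delay, synergy is absent while the BG rhythm is at least as fast as the spindle rhythm. It appears when a BG loop delay of about 6 ms reverses the two frequencies.

These results suggest a way to interpret comorbidity in the model. The nominal BG have both faster synapses and faster rhythms than the TRN, and this agreement prevents the two kinds of loop from reinforcing each other more than additively. Conduction delays omitted in reducing the BG to one population can break the agreement. They can thus affect how the loops interact as well as the frequencies they produce.

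The analysis is linear and is restricted to spatially uniform modes. All loads refer to gains at one common steady state, and changing a connection strength generally changes several of them. Equation (12) is sufficient but is not claimed to be necessary. In particular, it says nothing about states with $G_{ESE}>G_0$ that are held stable by inhibition. Whether loads combine in a similar way on such a background remains open.
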